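# Identifying Linear Latent Causal Structure from Samples Truncated on a Light-Tailed Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Triad constraints and their successors locate latent variables, and orient the edges between them, by testing independence in the population. Many data sets, however, contain only the units whose score passed a cutoff, and such truncation can destroy these constraints. We show that the causal information nevertheless survives. Consider a linear model with any number of latent variables and any graph, observed only where a known linear score of the measured variables exceeds a cutoff. Assume that the score has tails lighter than $e^{-bt\log t}$ for every $b$, and that no noise law is a multiple of a Gaussian law or a point mass on a half-line. Then the truncated distribution determines the directions of all columns of the mixing matrix, however small the retained fraction is. No smoothness, genericity or pure children are needed. Under the tail condition alone, we classify all pairs of linear models that agree above the cutoff, and give a necessary and sufficient condition for the entire population distribution to be determined. With exponential tails, or with a two-sided window, even the causal direction between two latent variables can be lost.

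## 1 Introduction

Cai et al. [2019] showed that non-Gaussianity reveals the causal direction between latent variables. Their Triad constraint asks whether a linear combination of two measurements is independent of a third. Later work extended the constraint to larger sets of variables [Xie et al., 2020], characterized the identifiable acyclic graphs [Adams et al., 2021], and described distributional equivalence for arbitrary graphs with latent variables and cycles [Dai et al., 2026]. This line of research rests on the Darmois–Skitovich theorem and its extension to overcomplete mixtures: the law of $X=A\varepsilon$ determines the directions of those columns of $A$ whose noise terms are non-Gaussian [Kagan et al., 1973; Eriksson and Koivunen, 2004].

These theorems need the whole distribution. In the applications that motivate measurement models, it is often unavailable. Test batteries are studied on admitted candidates, and symptom scales on patients whose total score passed a screening threshold. This problem goes back to Pearson [1903].

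Several methods address selection. FCI allows both selection and confounding, but does not recover the structure among latent variables [Spirtes et al., 1995]. Zhang et al. [2016] and Qiu et al. [2026] study causal relations among observed variables under selection. Closest to our question, Dai et al. [2025] show that covariance ranks remain informative about latent variables under linear selection. Their result requires a Gaussian population, and they point out that the argument fails otherwise. Nonparametric extrapolation of truncated densities relies on strong smoothness assumptions [Daskalakis et al., 2021].

The non-Gaussian case has a specific difficulty. With latent variables, the observed density is generally not a product of one-dimensional factors. The characteristic function is such a product, but each of its values depends on the missing data.

We find that reweighting overcomes this difficulty. Multiplying the distribution by $e^{\xi\cdot x}$ keeps the noise terms independent and leaves $A$ unchanged. A suitable $\xi$ moves almost all the mass above the cutoff *while leaving one chosen noise term untouched*. The high-order cumulants of that term are then determined exactly. A convolution theorem allows us to cancel the term and repeat.

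For light-tailed scores, our contributions are 1) a half-space version of the Darmois–Skitovich theorem for overcomplete mixtures, which transfers identifiability of latent causal structure to truncated samples; 2) an exact criterion for recovering the entire population law, obtained from a classification of all ambiguities; and 3) examples showing that the tail condition is optimal up to the logarithmic factor, and that the half-space cannot be replaced by a window.

Three of our ingredients have earlier sources. Using a region where selection is negligible is known in econometrics as identification at infinity [Chamberlain, 1986]. Derivatives of the cumulant generating function away from the origin were used for source separation by Yeredor [2000]. Uniqueness from a half-line was studied for infinitely divisible laws by Ibragimov [1977] and for convolution powers by Ostrovskii [1985], whose convolution theorem we use. To our knowledge, the results below for mixtures with unknown directions and unrelated noise laws are new.

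## 2 Problem Definition

Let the latent and observed variables satisfy $\mathbf V=B\mathbf V+\varepsilon$, where $I-B$ is invertible and the noise terms are independent. Cycles and edges out of observed variables are allowed. The observed vector is $X=A\varepsilon\in\mathbb R^p$, where the *mixing matrix* $A$ consists of the observed rows of $(I-B)^{-1}$.

We call any vector $A\varepsilon$ with finitely many independent scalar noise terms a *linear mixture*. Constants count as Gaussian throughout.

Fix a nonzero $w\in\mathbb R^p$ and a cutoff $c$. The *score* is $w\cdot X$. It may be a total of several measurements or a single recorded selection variable. We are given the law of $X$ conditional on $w\cdot X>c$. The probability of this event is positive but unknown.

**Definition 1** (Agreement). *Random vectors $X$ and $\tilde X$ agree above the cutoff if both give positive probability to $\{x:w\cdot x>c\}$ and they have the same conditional law on this set.*

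A finite complex measure $\nu$ on $\mathbb R$, or a random variable with law $\nu$, is *light* if
$$|\nu|(\{x:|x|>t\})=O(e^{-bt\log t})\quad\text{as }t\to\infty,\text{ for every }b>0 .$$
Bounded and sub-Gaussian variables are light, as are variables with tails $e^{-t^\alpha}$, $\alpha>1$. A sum of independent variables is light if and only if every summand is.

A random variable is *tail non-Gaussian* if there is no open half-line of positive probability on which its law is a constant multiple of a Gaussian law. Every bounded variable without atoms has this property.

**Definition 2** (Admissible model). *A linear model is admissible if it satisfies the following assumptions:*

1) *[Irreducibility] the columns of $A$ are nonzero and pairwise non-proportional;*
2) *[Light Score] the score $w\cdot X$ is light;*
3) *[Tail Non-Gaussianity] every noise term is tail non-Gaussian.*

The first assumption is the usual normalization, since noise terms with proportional columns can be merged. The second places no condition on noise terms that do not affect the score.

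**Example 1.** *Let $L_1=e_1$ and $L_2=L_1+e_2$. Let $X_i=L_1+n_i$ for $i=1,2$ and $X_i=L_2+n_i$ for $i=3,4$, with all six noise terms uniform on $[-1,1]$. In the population, the Triad constraint $X_3-X_4\perp\!\!\!\perp X_1$ holds. Now keep only the units with $\sum_iX_i>9$. The events $\{X_1<1.1\}$ and $\{|X_3-X_4|>0.5\}$ both have positive probability, but they are now disjoint. The constraint fails in the selected sample.*

## 3 Identifiability from a Half-Space

Our first theorem shows that the truncated law still determines the directions of the noise terms.

**Theorem 1.** *Let $X=A\varepsilon$ and $\tilde X=\tilde A\tilde\varepsilon$ be linear mixtures with light scores that agree above the cutoff. Suppose the columns of $A$ are nonzero and pairwise non-proportional. Then every column of $A$ whose noise term is tail non-Gaussian is proportional to a column of $\tilde A$.*

The competing model may have any number of noise terms, including Gaussian ones. Neither model needs a density. All proofs are in the Appendix.

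**Corollary 1.** *Suppose two admissible models agree above the cutoff. Then:*

*(a) they have the same number of latent variables, and the same mixing matrix up to the order and scale of its columns;*

*(b) the same pairs of linear combinations of observed variables are independent in the two populations;*

*(c) the graph and coefficients of the second model, supplied with rescaled copies of the first model's noise terms, generate the first model's population law.*

By (b), the Triad constraints of the population are determined even when they fail in the data. By (c), a class of weighted graphs that is identifiable from the population law for all non-Gaussian noise remains identifiable after truncation, for admissible models. Results that recover a graph or its equivalence class from the mixing matrix [Adams et al., 2021; Dai et al., 2026] therefore apply, under their own conditions on graphs and coefficients.

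**Example 2.** *The model in Example 1 is admissible. For every cutoff $c<10$, the selected law determines all six columns, including $(1,1,1,1)^\top$ and $(0,0,1,1)^\top$. The measurement model with $L_2\to L_1$ has no column proportional to the latter, so it is ruled out.*

The second theorem says when the unobserved part of the distribution is determined as well.

**Theorem 2.** *Let $X$ be a linear mixture with a light score and $P(w\cdot X>c)>0$. The following are equivalent:*

*(a) Every linear mixture with a light score that agrees with $X$ above the cutoff has the same law as $X$.*

*(b) There is no representation $X\overset d=Z+a\eta$ in which $Z$ is a linear mixture, $w\cdot Z$ is bounded above, $a$ is a fixed vector, and $\eta$ is a scalar independent of $Z$.*

*If the columns $A_s$ are pairwise non-proportional, both statements hold whenever at least two of the variables $(w\cdot A_s)\varepsilon_s$ cannot be written, in law, as a variable bounded above plus an independent Gaussian.*

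Condition (b) does not involve the cutoff.

**Example 3.** *In Example 1, replace the noise densities by densities proportional to $e^{-|t|^\alpha}$, with $\alpha>1$ and $\alpha\neq2$. Their cumulant generating functions grow like $R^{\alpha/(\alpha-1)}$, which is superlinear but not quadratic. The last condition of Theorem 2 therefore holds. Among linear mixtures with a light score, the law of the top one percent determines the law of the whole population.*

## 4 All Models That Agree above the Cutoff

Both theorems follow from a classification that needs no non-Gaussianity assumption. To state it, we put the two mixtures in a common form.

Rescale each column that affects the score so that its inner product with $w$ is $1$. List the distinct resulting vectors from both models as $a_1,\dots,a_n$, adding an arbitrary such vector if there are none. Merge noise terms that share a vector, and use a constant noise term when a vector is absent from a model. After translating by $-ca_1$, the cutoff is $0$ and
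$$X=Y+\sum_{s=1}^na_s\varepsilon_s,\qquad \tilde X=\tilde Y+\sum_{s=1}^na_s\tilde\varepsilon_s,\qquad w\cdot Y=w\cdot\tilde Y=0. \tag{1}$$
In each sum the terms are independent. Light scores mean that all $\varepsilon_s$ and $\tilde\varepsilon_s$ are light. We write $\operatorname{top}(\cdot)\in(-\infty,\infty]$ for the supremum of the support of a variable or of a nonzero measure.

### 4.1 Bounded Scores

When the score is bounded above, a selected unit can reach only part of each noise law. Exactly that part is determined, up to shifts and constant factors.

**Theorem 3.** *In (1), suppose the scores are light and $r=\operatorname{top}(w\cdot X)\in(0,\infty)$. Put $r_s=\operatorname{top}(\varepsilon_s)$ and $\tilde r_s=\operatorname{top}(\tilde\varepsilon_s)$. The mixtures agree above the cutoff if and only if all $\tilde r_s$ are finite and*

*(i) for every $s$, the laws of $\varepsilon_s-r_s$ and $\tilde\varepsilon_s-\tilde r_s$ are proportional on $(-r,\infty)$;*

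*(ii) $Y+\sum_sr_sa_s\overset d=\tilde Y+\sum_s\tilde r_sa_s$.*

### 4.2 Unbounded Scores

When the score is unbounded above, the populations can differ only in the lower part of one scalar component.

**Theorem 4.** *In (1), suppose the scores are light, $w\cdot X$ is unbounded above, and the mixtures agree above the cutoff. Then either $X\overset d=\tilde X$, or there is an index $j$ with the following properties.*

*(i) For each $s\ne j$, one of $\varepsilon_s,\tilde\varepsilon_s$ is bounded above, and the other is distributed as that one plus an independent Gaussian.*

*(ii) $Y+N\overset d=\tilde Y+\tilde N$ for some Gaussian vectors $N,\tilde N$, independent of $Y,\tilde Y$ respectively.*

*(iii) There is a linear mixture $Z$ with $\operatorname{top}(w\cdot Z)=0$ such that*
$$X\overset d=Z+a_j(\varepsilon_j+g),\qquad \tilde X\overset d=Z+a_j(\tilde\varepsilon_j+\tilde g).$$
*The terms on each right side are independent, and $g,\tilde g$ are Gaussian with at least one of them constant. The laws of $\varepsilon_j+g$ and $\tilde\varepsilon_j+\tilde g$ are nonzero and proportional on $(0,\infty)$.*

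*Conversely, (iii) implies agreement above the cutoff.*

### 4.3 Estimation

Identifiability gives a consistent estimator over any compact family of light noise laws. We return to the original coordinates. Let $\omega(x)=\min\{1,\max\{0,w\cdot x-c\}\}$. Fix a number of columns, a weakly compact set $\mathcal K$ of light laws, and $\alpha>0$. Let $\Theta$ consist of the mixtures with that many unit-length columns, noise laws in $\mathcal K$, and $E\,\omega(X)\ge\alpha$.

Reweight both the empirical law and each candidate law by $\omega$, and normalize them. Choose a candidate that minimizes the bounded-Lipschitz distance between the two.

**Proposition 1.** *Suppose the true model is admissible and belongs to $\Theta$, and the data are independent draws from the truncated law. Almost surely, the estimated mixing matrix converges to $A$ up to column order and signs. If condition (b) of Theorem 2 holds, the estimated population law also converges weakly to the true one.*

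## 5 Discussion of the Assumptions

The next proposition shows what can happen when the assumptions are weakened.

**Proposition 2.** *Consider two latent variables with two pure children each, and let the score be the sum of the four measurements.*

*(a) There are models with $L_1\to L_2$ and with $L_2\to L_1$ that agree above a cutoff. Both are admissible except that one noise term in each is exponential.*

*(b) For every $h>0$, there are admissible models with opposite directions that have the same law conditional on $|w\cdot X|<h$.*

*Moreover, (c) Theorem 1 is false if "tail non-Gaussian" is replaced by "non-Gaussian."*

The Light Score assumption prevents Laplace, Poisson and heavy-tailed noise from entering the score. By (a), the theorem cannot extend to all exponential tails. We leave open the range between $e^{-bt}$ and $e^{-bt\log t}$.

The score and cutoff need not be known if $X$ has full support. Indeed, the half-space used by any competing explanation must contain the support of the data, and hence the true half-space. The two populations then agree above the true cutoff.

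Our results also cover any design that retains units above the cutoff with constant probability, whatever it does below the cutoff. They do not cover thresholds on an unrecorded latent score.

## 6 Conclusion

Truncation can remove the Triad constraints from a data set without removing the information they carry. For admissible linear models, any half-space of positive probability determines the mixing matrix, and under an exact further condition it determines the whole population. These are identifiability and consistency results. Convergence rates, efficient algorithms and selection on latent scores remain to be studied.

## Appendix: Proofs of the Theorems and Propositions

We use three known results. Write $\hat\nu(z)=\int e^{zt}\nu(dt)$.

**Fact 1** [Kagan et al., 1973, Chapter 10]. *Suppose $A\varepsilon+N\overset d=\tilde A\tilde\varepsilon+\tilde N$, where each side is a linear mixture plus an independent Gaussian vector. If a nonzero column of $A$ is proportional to no other column of $A$ and to no column of $\tilde A$, its noise term is Gaussian.*

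The Gaussian vectors add only a quadratic term to the log-characteristic functions, which the usual finite-difference proof removes.

**Fact 2** [Ostrovskii, 1985; see also Gergün et al., 2002]. *For nonzero light complex measures, $\operatorname{top}(\nu_1*\nu_2)=\operatorname{top}(\nu_1)+\operatorname{top}(\nu_2)$. The value $+\infty$ is allowed.*

**Fact 3** (Paley–Wiener and Ahlfors–Heins; see Boas [1954, Chapters 6–7]). *If $\nu$ is a nonzero finite complex measure with $\operatorname{top}(\nu)<\infty$, then for $|\phi|<\pi/2$,*
$$\limsup_{R\to\infty}R^{-1}\log|\hat\nu(Re^{i\phi})|=\operatorname{top}(\nu)\cos\phi .$$

For a light variable $\varepsilon_s$, the function $M_s(z)=Ee^{z\varepsilon_s}$ is entire and satisfies $|M_s(z)|\le M_s(\operatorname{Re}z)$. On the real line put $K_s=\log M_s$ and $m_s=K_s'$. The function $m_s$ is nondecreasing and tends to $\operatorname{top}(\varepsilon_s)$.

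Call a function of $R\ge0$ *subexponential* if it is $O(e^{\rho R})$ for every $\rho>0$. For $t,R\ge0$ and $b>0$ we have
$$Rt\le bt\log(1+t)+Re^{R/b}.$$
Lightness and Jensen's inequality therefore give $R\,E\varepsilon_s\le K_s(R)\le C_b+Re^{R/b}$. Since $m_s(R)\le K_s(R+1)-K_s(R)$, the function $m_s$ is subexponential.

### A.1 A Reweighting Lemma

We allow slightly more general pairs than (1). For a nonempty $J\subseteq\{1,\dots,n\}$, let
$$U=Y+V,\quad V=G+\sum_{s\in J}a_s\varepsilon_s,\qquad \tilde U=\tilde Y+\tilde V,\quad \tilde V=\tilde G+\sum_{s\in J}a_s\tilde\varepsilon_s, \tag{2}$$
where $G,\tilde G$ are Gaussian vectors and all summands in each model are independent.

Let $P_\xi$ be the probability obtained by reweighting with $e^{\xi\cdot V}$. Under $P_\xi$, the summands remain independent, and $\varepsilon_s$ has cumulants $K_s^{(k)}(\xi\cdot a_s)$. The vector $G$ stays Gaussian with the same covariance, and its mean shifts by $\operatorname{Cov}(G)\xi$. Put
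$$\delta(\xi)=P_\xi(w\cdot V\le0),\qquad h(\xi)=1+\max_{s\in J}\log E_\xi e^{|\varepsilon_s|}.$$
Define $\tilde\delta$ and $\tilde h$ in the same way from $\tilde V$.

**Lemma 1.** *Suppose $U$ and $\tilde U$ agree above $0$. For each $q>1$ and $k\ge n+2$ there is a constant $C$ such that, whenever $\delta(\xi),\tilde\delta(\xi)\le1/2$,*
$$\big|K_s^{(k)}(\xi\cdot a_s)-\tilde K_s^{(k)}(\xi\cdot a_s)\big|\le C\big(\delta^{1-1/q}h^k+\tilde\delta^{1-1/q}\tilde h^k\big)\qquad(s\in J). \tag{3}$$
*Moreover, $E_{Rw}V-E_{Rw}\tilde V$ is bounded as $R\to\infty$.*

*Proof.* Define the entire function $F(z)=E[e^{z\cdot V}\mid w\cdot V>0]$, and define $\tilde F$ likewise. Let $\psi,\tilde\psi$ be the characteristic functions of $Y,\tilde Y$. Since $w\cdot Y=w\cdot\tilde Y=0$, agreement gives
$$\psi(u)F(iu)=\tilde\psi(u)\tilde F(iu).$$
Both $\psi$ and $\tilde\psi$ are invariant under translation along $w$ and are nonzero near $0$. Hence
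$$F(z+\tau w)\tilde F(z)=F(z)\tilde F(z+\tau w)$$
for small imaginary $z,\tau$, and then for all $z,\tau$ by analyticity. Thus
$$\partial_w(\log F-\log\tilde F)=0\quad\text{on }\mathbb R^p. \tag{4}$$
The derivatives of $\log F$ at $\xi$ are the cumulants of $V$ under $P_\xi(\cdot\mid w\cdot V>0)$.

We next bound the effect of this conditioning. Since $P_\xi(|\varepsilon_s|>h+t)\le e^{-t}$, the absolute moments of order $l$ of $V-E_\xi G$ are $O(h^l)$, uniformly in $\xi$. By Hölder's inequality, conditioning changes each moment of order $l$ by $O(\delta^{1-1/q}h^l)$. A cumulant of order $k$ is a linear combination of products of moments with total order $k$. It therefore changes by $O(\delta^{1-1/q}h^k)$.

Fix $s\in J$. For each $t\in J\setminus\{s\}$ choose $v_t$ with $v_t\cdot a_t=0$ and $v_t\cdot a_s=1$. Consider the joint cumulant of the variables $v_t\cdot V$ and $k-|J|+1$ copies of $w\cdot V$. Under $P_\xi$ it equals $K_s^{(k)}(\xi\cdot a_s)$, because every other summand contributes zero. After conditioning it is the same in both models, by (4). This proves (3).

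Finally, (4) shows that $\nabla\log F(Rw)-\nabla\log\tilde F(Rw)$ does not depend on $R$. Also, $\delta(Rw)\le1/Ee^{Rw\cdot V}$ decays exponentially, while $h(Rw)\le\max_s|m_s(R+1)|+O(1)$ is subexponential. So the effect of conditioning on the mean tends to zero in both models. ∎

### A.2 Proof of Theorem 3

Suppose the mixtures agree. Then the two scores have the same top, so $\sum_sr_s=\sum_s\tilde r_s=r$.

Apply Lemma 1 with $G=\tilde G=0$ and $\xi=Rw$. Here $h$ and $\tilde h$ are bounded, and $\delta,\tilde\delta=O(e^{-\rho R})$ for every $\rho<r$. Taking $q$ large gives
$$(K_s-\tilde K_s)^{(n+2)}(R)=O(e^{-\rho R})\quad\text{for every }\rho<r .$$
Integrating $n+2$ times from infinity, we obtain a polynomial $Q_s$ with $K_s-\tilde K_s=Q_s+O(e^{-\rho R})$. Since $K_s(R)=r_sR+o(R)$, and likewise for $\tilde K_s$, we have $Q_s(R)=(r_s-\tilde r_s)R+\log\kappa_s$ for some $\kappa_s>0$. Consequently,
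$$e^{-r_sR}M_s(R)-\kappa_se^{-\tilde r_sR}\tilde M_s(R)=O(e^{-\rho R})\quad\text{for every }\rho<r .$$
By Fact 3, the measure $\operatorname{law}(\varepsilon_s-r_s)-\kappa_s\operatorname{law}(\tilde\varepsilon_s-\tilde r_s)$ is zero or has top at most $-r$. This proves (i).

Under $P_{Rw}$, the law of $Y$ is unchanged and $\varepsilon_s\to r_s$ in probability. The reweighted laws of $X$ and $\tilde X$ are within $\delta+\tilde\delta$ in total variation. Their weak limits therefore coincide, which is (ii).

Conversely, (ii) gives $\sum_s\tilde r_s=r$. A positive score forces $\varepsilon_s-r_s>-r$ for every $s$, and similarly in the second model. So (i) and (ii) imply agreement. ∎

### A.3 Proof of Theorem 4

The converse statement is immediate, because $w\cdot Z\le0$. For the main statement, suppose $X$ and $\tilde X$ have different laws.

We remove one direction at a time. At each stage we maintain a pair (2) that agrees above $0$ and satisfies
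$$X\overset d=W+U,\qquad \tilde X\overset d=W+\tilde U,\qquad W=\sum_{s\notin J}a_s\zeta_s. \tag{5}$$
Here the summands are independent, and each $\zeta_s$ is light with top $0$. Initially $J=\{1,\dots,n\}$ and $G=\tilde G=0$.

By (5), both $w\cdot U$ and $w\cdot\tilde U$ are unbounded above. For some $\kappa>0$, the signed measure
$$D=\operatorname{law}(U)-\kappa\operatorname{law}(\tilde U)$$
vanishes on $\{w\cdot x>0\}$. It is nonzero, since otherwise $\kappa=1$ and (5) would give $X\overset d=\tilde X$.

For a measure $\mu$ on $\mathbb R^p$ and $u\in\mathbb R^p$, let $\mu_u$ be the image of $e^{iu\cdot x}\mu(dx)$ under $x\mapsto w\cdot x$. This operation preserves convolutions. Every $D_u$ vanishes on $(0,\infty)$, and some $D_u$ is nonzero by Fourier uniqueness.

**Step 1: the two models cannot both be smooth.** Call $U$ *smooth* if every $\operatorname{law}(U)_u$ has a real-analytic density. If both models were smooth, every $D_u$ would vanish identically, which is impossible.

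The Laplace transform of $\operatorname{law}(U)_u$ is
$$z\mapsto\psi(u)\,Ee^{(zw+iu)\cdot G}\prod_{s\in J}M_s(z+iu\cdot a_s).$$
Each factor is bounded on every vertical line. By Fourier inversion, $U$ is therefore smooth in either of two cases:

- $\operatorname{Var}(w\cdot G)>0$;
- $M_s(x+iy)=O(e^{-by^2})$ for some $s\in J$, some real $x$ and some $b>0$.

In particular, one of $w\cdot G$ and $w\cdot\tilde G$ is constant. Put $\gamma=\operatorname{Cov}(G)w$ and $\tilde\gamma=\operatorname{Cov}(\tilde G)w$. By symmetry, we assume in Steps 2, 3 and 5 that $\tilde\gamma=0$. Lemma 1 then gives
$$R\gamma+\sum_{s\in J}a_s\big(m_s(R)-\tilde m_s(R)\big)=O(1). \tag{6}$$

**Step 2: choosing a direction.** Suppose $|J|\ge2$. Choose $v$ so that the numbers $v\cdot a_s$, $s\in J$, are distinct. Let $b_-$ and $b_+$ be the smallest and largest of them, and put
$$\xi_-=v-b_-w,\qquad \xi_+=b_+w-v.$$
Each of these vectors is orthogonal to exactly one $a_s$, $s\in J$, and has positive inner product with the others. Their sum is a positive multiple of $w$.

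If $w\cdot\gamma>0$, choose $\xi\in\{\xi_-,\xi_+\}$ with $\xi\cdot\gamma>0$. Otherwise $\gamma=0$, so some $\varepsilon_t$ with $t\in J$ is unbounded above. In that case choose $\xi\in\{\xi_-,\xi_+\}$ with $\xi\cdot a_t>0$.

Put $\beta_s=\xi\cdot a_s\ge0$, and let $\ell$ be the index with $\beta_\ell=0$. In both cases,
$$R\,\xi\cdot\gamma+\sum_s\beta_sm_s(R)\to\infty .$$
By (6), some $\tilde\varepsilon_s$ with $\beta_s>0$ is unbounded above.

**Step 3: recovering the untouched noise term.** For $R\ge0$ define
$$f(R)=1+R\,\xi\cdot\gamma+\sum_{s\in J}\big(m_s(R\beta_s)-m_s(0)\big),$$
and define $\tilde f$ likewise. Both functions are at least $1$, nondecreasing and subexponential. By Step 2, both tend to infinity.

Let $\tau=1/\min_{s\ne\ell}\beta_s$. For $s\neq\ell$ and $R\ge\tau$, convexity of $K_s$ gives
$$\log E_{R\xi}e^{\varepsilon_s}\le m_s\big((R+\tau)\beta_s\big),\qquad \log E_{R\xi}e^{-\varepsilon_s}\le-m_s\big((R-\tau)\beta_s\big).$$
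The law of $\varepsilon_\ell$ under $P_{R\xi}$ does not depend on $R$, and $\log E_{R\xi}e^{-w\cdot G}=-R\,\xi\cdot\gamma+O(1)$. Hence
$$h(R\xi)=O\big(f(R+\tau)\big),\qquad \delta(R\xi)\le E_{R\xi}e^{-w\cdot V}=O\big(e^{-f(R-\tau)}\big).$$
The same bounds hold in the second model.

Because $f\tilde f$ is subexponential, there are arbitrarily large $R$ with $(f\tilde f)(R+\tau)\le2(f\tilde f)(R-\tau)$. By monotonicity, the same inequality then holds for $f$ and $\tilde f$ separately. Along these values of $R$, the right side of (3) at $R\xi$ tends to zero.

For $s=\ell$, the left side of (3) is $|K_\ell^{(k)}(0)-\tilde K_\ell^{(k)}(0)|$, which does not depend on $R$. So $\varepsilon_\ell$ and $\tilde\varepsilon_\ell$ have the same cumulants of every order $k\ge n+2$. By analyticity,
$$M_\ell(z)=e^{Q(z)}\tilde M_\ell(z)\qquad(z\in\mathbb C) \tag{7}$$
for a real polynomial $Q$ with $Q(0)=0$.

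**Step 4: cancelling it.** Let $d$ be the degree of $Q$, and let $q_d$ be its leading coefficient.

Suppose first that $d\ge3$ is odd. In $\operatorname{Re}Q(x+iy)$, the highest power of $y$ is $y^{d-1}$, and its coefficient is a nonconstant affine function of $x$. This coefficient takes both signs. By (7), $M_\ell$ decays at a Gaussian rate on one vertical line, and $\tilde M_\ell$ does so on another. Both models are then smooth, contrary to Step 1.

Suppose next that $d\ge2$ is even. Exchanging the models replaces $Q$ by $-Q$, so we may assume $q_di^d<0$. Then, for some $C,b>0$,
$$\operatorname{Re}Q(x+iy)\le C(1+x^d)-by^d .$$
Fourier inversion and a shift of contour show that $e^Q=\hat\nu$, where $\nu$ has a signed density bounded by $C'e^{Cx^d-xt}$ for every real $x$. Optimizing over $x$ bounds this density by $O(e^{-b'|t|^{d/(d-1)}})$, so $\nu$ is light.

If $d\le1$, including $Q=0$, then $e^Q=\hat\nu$ for a point mass $\nu$.

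In both remaining cases, $\operatorname{law}(\varepsilon_\ell)=\nu*\operatorname{law}(\tilde\varepsilon_\ell)$. Let $\bar\nu$ be the image of $\nu$ under $t\mapsto ta_\ell$. Then
$$D=\operatorname{law}(a_\ell\tilde\varepsilon_\ell)*D^\flat,\qquad D^\flat=\bar\nu*\operatorname{law}(U-a_\ell\varepsilon_\ell)-\kappa\operatorname{law}(\tilde U-a_\ell\tilde\varepsilon_\ell).$$
For each $u$, this writes $D_u$ as a convolution of two light measures. The first has the same support as $\tilde\varepsilon_\ell$. Since some $D_u$ is nonzero, Fact 2 gives
$$r:=\operatorname{top}(\tilde\varepsilon_\ell)<\infty .$$
It also shows that every $D^\flat_u$ vanishes on $(-r,\infty)$. By Fourier uniqueness,
$$D^\flat=0\quad\text{on }\{w\cdot x>-r\}. \tag{8}$$

We now exclude even $d\ge4$. For $x=\operatorname{Re}z\ge0$, equation (7) gives
$$|\tilde M_\ell(z)|\le e^{-\operatorname{Re}Q(z)}M_\ell(x)\le\exp\big(Q(x)-\operatorname{Re}Q(z)+rx\big).$$
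On the ray $z=Re^{i\phi}$, the exponent is $q_d(\cos^d\phi-\cos d\phi)R^d+O(R^{d-1})$. If $q_d<0$, take $\phi=\pi/d$. If $q_d>0$, then $q_di^d<0$ forces $d\ge6$, and we take $\phi=2\pi/d$. In either case $\phi<\pi/2$, and $\tilde M_\ell$ decays faster than every exponential along the ray. This contradicts Fact 3.

Hence $d\le2$, and $\nu$ is the law of a Gaussian variable $g_\ell$, possibly constant. This proves (i) for the index $\ell$. Taking $g_\ell$ independent of everything else, update
$$\zeta_\ell\overset d=\tilde\varepsilon_\ell-r,\qquad G\leftarrow G+a_\ell(r+g_\ell),\qquad \tilde G\leftarrow\tilde G+a_\ell r,\qquad J\leftarrow J\setminus\{\ell\}.$$
Relation (5) still holds. The new difference measure is $D^\flat$ translated by $ra_\ell$, so it vanishes above $0$ by (8). The new scores are unbounded above by (5). The new pair therefore agrees above $0$, and we repeat until $J=\{j\}$.

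**Step 5: the last direction.** With $J=\{j\}$, equation (6) forces $\gamma$ to be a multiple of $a_j$. Since $w\cdot a_j=1$, we get $\gamma=\operatorname{Var}(w\cdot G)\,a_j$.

Put $g=w\cdot G$ and $N=G-a_jg$. These are jointly Gaussian and uncorrelated, hence independent. Define $\tilde g$ and $\tilde N$ likewise; here $\tilde g$ is constant. Then
$$U=(Y+N)+a_j(\varepsilon_j+g),\qquad \tilde U=(\tilde Y+\tilde N)+a_j(\tilde\varepsilon_j+\tilde g).$$
In each model, the first bracket lies in $w^\perp$ and is independent of the second bracket, which is the score. Agreement therefore gives $Y+N\overset d=\tilde Y+\tilde N$. It also shows that the two scores have nonzero, proportional laws on $(0,\infty)$. Taking $Z=W+Y+N$ proves (ii) and (iii). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Suppose a column of $A$ is proportional to no column of $\tilde A$. We show that its noise term is not tail non-Gaussian. If $X\overset d=\tilde X$, this follows from Fact 1, so assume otherwise.

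If the column is orthogonal to $w$, it is a column of $Y$. Apply Fact 1 to Theorem 3(ii) or Theorem 4(ii).

Otherwise the column corresponds to some $a_s$, and $\tilde\varepsilon_s$ is constant. There are three cases.

- The score is bounded above. By Theorem 3(i), the law of $\varepsilon_s$ on $(r_s-r,\infty)$ is a multiple of a point mass.
- The score is unbounded above and $s\ne j$. By Theorem 4(i), $\varepsilon_s$ is Gaussian.
- The score is unbounded above and $s=j$. Then $\tilde\varepsilon_j+\tilde g$ is unbounded above, so $\tilde g$ is not constant. Hence $g$ is constant. By Theorem 4(iii), the law of $\varepsilon_j$ is a multiple of a Gaussian law on a half-line.

Tail non-Gaussianity is invariant under invertible affine maps, so this proves Theorem 1.

Applying the theorem in both directions gives Corollary 1(a), since each variable contributes one column. By the Darmois–Skitovich theorem, $u\cdot X$ and $v\cdot X$ are independent exactly when $(u\cdot A_s)(v\cdot A_s)=0$ for all $s$. This gives (b). For (c), write $A=\tilde A\Pi$ with $\Pi$ a scaled permutation matrix, and use the noise vector $\Pi\varepsilon$. ∎

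### A.5 Proof of Theorem 2

Suppose (a) fails. If the score is bounded above, then $Z=X$ and $\eta=0$ violate (b). Otherwise Theorem 4(iii) violates (b).

Conversely, suppose $X\overset d=Z+a\eta$ as in (b). If $w\cdot a=0$, absorb $a\eta$ into $Z$, and take $\eta=0$ with a new vector $a$. So we may assume $w\cdot a=1$. Choose $t$ with $t+\operatorname{top}(w\cdot Z)<c$, and let $\tilde\eta$ have the law $\frac12\operatorname{law}(\eta)+\frac12\delta_t$. The mixture $Z+a\tilde\eta$ has a light score. Above the cutoff, its law is half the law of $X$. Thus (a) fails.

For the last statement, the hypothesis makes the score unbounded above. It also contradicts Theorem 4(i) for every choice of $j$. Hence (a) holds. ∎

### A.6 Proof of Proposition 1

The parameter set $\Theta$ is compact, and the normalized reweighted law depends continuously on the parameter. Almost surely, the reweighted empirical law converges weakly to the true reweighted law. Every limit point of the estimates therefore has the true reweighted law.

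Since $\omega>0$ throughout the half-space, each limit point agrees with $X$ above the cutoff. By Theorem 1, its columns include all directions of $A$. The numbers of columns are equal, so the two matrices coincide up to order and signs. Under condition (b), Theorem 2 shows that every limit point also has the true population law. ∎

### A.7 Proof of Proposition 2

For (a) and (b), use the measurement equations of Example 1, with errors uniform on $[-1,1]$. The score is then within $4$ of $2(L_1+L_2)$.

(a) In the first model, let $L_1$ be standard exponential and $L_2=L_1+e$, with $e$ uniform on $[-1,1]$. In the second, let $L_2$ be standard exponential and $L_1=L_2+\tilde e$, where $\tilde e$ has density proportional to $e^{-t}$ on $[-1,1]$.

On the quadrant $l_1,l_2>0$, both latent densities are proportional to $e^{-l_1}\mathbf 1\{|l_1-l_2|\le1\}$. A score above $6$ forces $l_1+l_2>1$, and hence $l_1,l_2>0$. So the models agree above $6$.

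(b) In both models, let the cause be uniform on $[-h-2,h+2]$. Let the effect equal the cause plus noise uniform on $[-1,1]$. A score in $(-h,h)$ forces $|l_1|,|l_2|<h/4+3/2$. On that square the two latent densities are equal.

(c) Take $w=(1,0)^\top$ and cutoff $0$. Let $u_0,u_1,u_2$ be uniform on $[-1,1]$, and let $g_1,g_2$ be standard Gaussian. Let $\eta$ have the law of $g_1+g_2$ conditioned to exceed $-2$. Take all six variables independent, and put
$$X=\binom11(u_1+g_1)+\binom1{-1}(u_2+g_2)+\binom01u_0,$$
$$\tilde X=\binom11u_1+\binom1{-1}u_2+\binom01(u_0+g_1-g_2)+\binom10\eta .$$
The variables $g_1+g_2$ and $g_1-g_2$ are independent, and $w\cdot X>0$ forces $g_1+g_2>-2$. So the mixtures agree above $0$. All their noise terms are light and non-Gaussian, yet the column $(1,0)^\top$ occurs in only one of them. ∎
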